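# Identification for Gaussian Channels with Long Unknown ISI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic identification under a peak power constraint over a Gaussian channel with inter-symbol interference (ISI) whose impulse response is known to neither terminal. The terminals know only that there are $\lceil n^\kappa\rceil$ taps, where $n$ is the codeword length, and that the modulus of the frequency response lies between two constants $0<a<b$. In the codebook scale $2^{(n\log n)R}$, the capacity equals $1/2$ for $\kappa\le1$, equals $(2-\kappa)/10$ for $7/6\le\kappa\le2$, and vanishes for $\kappa\ge2$. For $1<\kappa<7/6$ it lies between $5/4-\kappa$ and $3-5\kappa/2$, and it tends to the upper value as $b/a\to1$. For $2\le\kappa<3$ the largest codebook has $2^{n^{3-\kappa+o(1)}}$ words, and for $\kappa>3$ not even two messages can be identified.

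## I. Introduction

An identification receiver [1] selects one message and tests whether it was sent. With deterministic encoding, $n$ uses of a Gaussian channel support $2^{(n\log n)R}$ messages [2]. The bound $R\le1/2$ appears in [3]. Building on galaxy codes [4], Colomer, Deppe, Boche and Winter attained it with nested spheres [5]. Huffmann and Boche obtained the same capacity for Gaussian noise with memory and $p$-norm input constraints [6].

Salariseddigh and Deppe [7] introduced identification over ISI channels with $K=n^\kappa$ taps. For a stable, known channel impulse response (CIR) whose spectrum stays away from zero, and for $\kappa<1/2$, they placed the capacity between $(1-2\kappa)/4$ and $1+\kappa$. They also asked how deep the memory may be. Colored noise and general linear channels are treated in [8], [9]. If the receiver knows such a CIR, least-squares equalization leaves Gaussian noise of bounded covariance. In view of [5], [6], depth alone is then no obstacle.

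A long CIR, however, is hard to learn, and a codeword cannot serve as an accurate pilot for a CIR much longer than itself. We therefore ask how many messages can be identified when the terminals know bounds on the spectrum but do not know the CIR. Identification without channel knowledge has been studied for flat fading [3], [10], and [5] gives a code that is universal over memoryless Gaussian channels. Blind transmission over ISI channels with $K\ll n$ is studied in [11]. We know of no earlier identification result for unknown ISI of growing length. Our contributions are as follows.

- **Capacity:** We find the capacity for every $\kappa\notin(1,7/6)$. Inside this interval we give bounds, and we find the limit as $b/a\to1$.
- **Memory Scale:** Unknown ISI costs no rate up to $K=n$. The scale $2^{(n\log n)R}$ persists exactly for $\kappa<2$, and identification ends at the exponent $\kappa=3$.
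- **Coding on Spectral Nulls:** For $\kappa<2$ the message is stored in the zeros of the codeword's spectrum, which no filter can remove. The converse shows that, for $\kappa>1$, coarse positions of these zeros and $O(n)$ further bits describe all that a receiver can distinguish.

Several ideas are borrowed. Modulating zeros to resist unknown multipath is due to Walk, Jung and Hassibi [12], who used it for short-packet transmission. Our layered tests adapt the spheres of [4], [5]. Unbiased estimation of a polynomial approximation comes from functional estimation [13], and random-sign priors are standard in minimax testing [14].

**Notations:** Logarithms are binary unless written $\ln$. The spectrum of a real vector $\mathbf x=(x_t)_{t=0}^{N-1}$ is the entire function $X(\omega)=\sum_tx_te^{\mathrm i\omega t}$, with derivative $\dot X$. Frequencies and their distances are taken modulo $2\pi$. We write $A\lessapprox B$ if $A\le(\log n)^{O(1)}B$, and $A\approx B$ if also $B\lessapprox A$. Asymptotic estimates may depend on fixed parameters, but are uniform in codewords, channels and indices. TV denotes total variation distance.

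## II. System Model and Coding Preliminaries

### A. Gaussian Channel with Unknown ISI

Fix $P,\sigma>0$, $0<a<b$ and $\kappa\ge0$. Put $K=\lceil n^\kappa\rceil$ and $\bar n=n+K-1$. An input $\mathbf c\in\mathbb R^n$ is *admissible* if $|c_t|\le P$ for all $t$. As in [7], the receiver observes the full convolution
$$\mathbf Y=\mathbf h*\mathbf c+\mathbf Z\in\mathbb R^{\bar n},\qquad \mathbf Z\sim\mathcal N(0,\sigma^2\mathbf I).$$
The CIR is an arbitrary member of
$$\mathsf H_K=\{\mathbf h\in\mathbb R^K:\ a\le|H(\omega)|\le b\ \text{ for all }\omega\in\mathbb R\}.$$

### B. Identification Coding

**Definition 1 (Code).** An $(n,M,K,e_1,e_2)$-code consists of admissible codewords $\mathbf c_1,\dots,\mathbf c_M$ and measurable sets $\mathsf D_1,\dots,\mathsf D_M\subset\mathbb R^{\bar n}$ such that, for all $\mathbf h\in\mathsf H_K$ and all $i\ne j$,
$$\Pr(\mathbf h*\mathbf c_i+\mathbf Z\notin\mathsf D_i)\le e_1,\qquad \Pr(\mathbf h*\mathbf c_i+\mathbf Z\in\mathsf D_j)\le e_2 .$$
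These are the type I and type II errors. The largest possible $M$ is denoted by $M^*(n)$.

**Definition 2 (Capacity).** The capacity $\mathbb C_{\rm I}(\kappa)$ is the supremum of all $R\ge0$ such that, for all $e_1,e_2>0$, we have $M^*(n)\ge2^{(n\log n)R}$ for large $n$.

### C. Analytic Preliminaries

Let $\mathbf x\in\mathbb R^N$. The maximum principle and Cauchy's estimate give
$$|X(\omega)|\le e^{N|\operatorname{Im}\omega|}\sup_{\mathbb R}|X|,\qquad \sup_{|\operatorname{Im}\omega|\le1/N}|\dot X|\le e^2N\sup_{\mathbb R}|X|.\tag{1}$$
Suppose that points $\zeta_k$ satisfy $|\operatorname{Im}\zeta_k|\le1/N$ and have real parts at least $1/N$ apart. Then we have the sampling inequality
$$\sum_k\ \sup_{|\omega-\zeta_k|\le10/N}\big(|X(\omega)|^2+N^{-2}|\dot X(\omega)|^2\big)=O(N\|\mathbf x\|^2).\tag{2}$$
Indeed, the $k$-th term is at most $O(N^2)$ times the area integral of $|X|^2$ over the disc of radius $11/N$ about $\zeta_k$. These discs have bounded overlap. By Parseval's identity, the integral over the strip $|\operatorname{Im}\omega|\le12/N$ is $O(\|\mathbf x\|^2/N)$.

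## III. Identification Capacity with Unknown ISI

### A. Main Results

Define the continuous function
$$\Gamma(\kappa)=\begin{cases}1/2,&0\le\kappa\le1,\\ 3-5\kappa/2,&1\le\kappa\le7/6,\\ (2-\kappa)/10,&7/6\le\kappa\le2,\\ 0,&\kappa\ge2.\end{cases}$$

**Theorem 1.** Let $0<a<b$ and $P,\sigma>0$.

1. For every $\kappa\ge0$ and all fixed $e_1,e_2$ with $e_1+e_2<1$,
$$\log M^*(n)\le(\Gamma(\kappa)+o(1))\,n\log n.$$
2. If $\kappa\notin(1,7/6)$, then $\mathbb C_{\rm I}(\kappa)=\Gamma(\kappa)$.
3. If $1<\kappa<7/6$, then $5/4-\kappa\le\mathbb C_{\rm I}(\kappa)\le\Gamma(\kappa)$. For fixed $\kappa$, $\mathbb C_{\rm I}(\kappa)\to\Gamma(\kappa)$ as $b/a\downarrow1$. For fixed $a$ and $b$, $\mathbb C_{\rm I}(\kappa)\to1/2$ as $\kappa\downarrow1$.

*Proof.* See Subsections III-B and III-C. ∎

**Theorem 2.** In the same model, fix $e_1,e_2>0$ with $e_1+e_2<1$. If $2\le\kappa<3$, then $\log M^*(n)=n^{3-\kappa+o(1)}$. If $\kappa>3$, then $M^*(n)=1$ for large $n$.

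*Proof.* See Appendix E. ∎

**Remark 1.** The bound $|H|\ge a$ is the spectral condition C2 of [7]. The bound $|H|\le b$ is our form of their stability condition C1. It follows from $\sum_k|h_k|\le b$, and it implies $|h_k|\le b$. Our codes therefore also serve the smaller class with $\sum_k|h_k|\le b$ and $|H|\ge a$. For $\kappa>1$, the converse is not claimed for that smaller class.

**Remark 2.** The factor $1/10$ has a simple origin. A codeword has about $n/2$ freely placed real nulls, at which its spectrum has slope about $n^{3/2}$. Moving the nulls by $\rho$ changes the energy in windows of width $\rho$ by about $n^4\rho^3$. The noise energy in these windows fluctuates by $\sqrt{Kn\rho}$. The two balance at $\rho^5=K/n^7$, which leaves $1/(n\rho)=n^{(2-\kappa)/5}$ positions per null.

### B. Achievability

The proof has three steps.

- We construct admissible codewords with prescribed complex nulls.
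- An energy test checks the coarse positions of the nulls.
- For $\kappa<7/6$, tests on the value and slope of the received spectrum check their fine positions.

Let $0\le\kappa<2$ and $\bar\kappa=\max\{\kappa,1\}$, so that $\bar n=\Theta(n^{\bar\kappa})$. Fix a small $\epsilon>0$ and put
$$r_0=n^{-1-\epsilon},\qquad r=\frac{n^{-\epsilon}}{4\bar n},\qquad \rho=\max\Big\{\frac1{\bar n},\Big(\frac{\bar n}{n^7}\Big)^{1/5}\Big\},\qquad g=\Big(\frac n{\bar n}\Big)^3 .$$

**Lemma 1 (Codewords with Prescribed Nulls).** Let $\mathsf A$ be a finite subset of $\{u\in\mathbb C:|u|\le r_0\}$. There exist

- frequencies $\omega_1,\dots,\omega_m\in(0,\pi)$, with $m=n/2-o(n)$, such that the points $\pm\omega_k$ are at least $2\pi/n$ apart;
- numbers $\beta_k\approx n^{3/2}$;
- a set $\mathsf U\subset\mathsf A^m$ with $|\mathsf U|\ge|\mathsf A|^m/2$,

such that every $\mathbf u\in\mathsf U$ has an admissible codeword whose spectrum satisfies, for all $k$,
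$$|C_{\mathbf u}(\omega)|=(1+o(1))\,\beta_k\,|\omega-\omega_k-u_k|\qquad(\omega\in\mathbb C,\ |\omega-\omega_k|\le3r_0).\tag{3}$$

*Proof.* See Appendix A. ∎

**Codebook Construction:** Let $\mathsf A_0$ consist of the integer multiples of $n^\epsilon\rho$ in $[0,r_0/2]$. Take integers $L\ge0$ and $q\ge2^{2/\epsilon}$ with $(2q)^L=\Theta(n^\alpha)$, where $\alpha\in[0,1/2]$ is specified below. Put $\Delta_l=r(2q)^{-l}$. Apply Lemma 1 to the displacements
$$u_k=d_{0,k}+v_k,\qquad v_k=\sum_{l=1}^L\Delta_ld_{l,k}.$$
Here $d_{0,k}\in\mathsf A_0$, and for $l\ge1$ the real and imaginary parts of $d_{l,k}$ lie in $\{0,\dots,q-1\}$. Then $|v_k|\le r\le\min\{\rho,r_0/4\}$, and $\mathbf u$ determines its digit vectors $\mathbf d_0,\dots,\mathbf d_L$. For $1\le l\le L$ define the tail $\mathbf t_l=\sum_{l'\ge l}\Delta_{l'}\mathbf d_{l'}$.

Over an alphabet of size $Q$, a Hamming ball of radius $\epsilon m$ has at most $2^mQ^{\epsilon m}$ words. Greedy coloring with that many colors makes distinct words of one color differ in more than $\epsilon m$ places. Classify $\mathbf u\in\mathsf U$ by the colors of $\mathbf d_0,\dots,\mathbf d_L$ and by the numbers $\|\mathbf t_l\|^2$. Each of these numbers is a multiple of $\Delta_L^2$ and takes $n^{O(1)}$ values. The codebook is the largest class. Any two of its members $\mathbf u,\tilde{\mathbf u}$ satisfy:

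- **P1:** For $0\le l\le L$, the vectors $\mathbf d_l,\tilde{\mathbf d}_l$ are equal or differ in more than $\epsilon m$ places.
- **P2:** For $1\le l\le L$, $\|\mathbf t_l\|=\|\tilde{\mathbf t}_l\|$.

**Rate Analysis:** The construction gives
$$\log M\ge m\big[(1-\epsilon)(\log|\mathsf A_0|+2L\log q)-L-1\big]-O(\log^2n).$$
Since $|\mathsf A_0|\ge n^{-2\epsilon}/(2n\rho)$ and $\log q\ge2/\epsilon$, the asymptotic rate is at least
$$R_0+\alpha-3\epsilon,\qquad R_0=\min\Big\{\frac{\bar\kappa-1}2,\frac{2-\bar\kappa}{10}\Big\}.\tag{4}$$
We use three choices of parameters.

- *Scheme A.* Take $L=0$ and $\alpha=0$.
- *Scheme B* ($\kappa<7/6$). Take $q=\lceil2^{2/\epsilon}\rceil$ and $\tau=\sqrt\epsilon/(32q)$. Let $D\ge0$ be the least integer with $\big(\frac{b^2-a^2}{b^2+a^2}\big)^{D+1}\le\tau$. Put $\alpha=\frac12-3(D+1)(\bar\kappa-1)-3\epsilon$ and $L=\lfloor\alpha\log n/\log(2q)\rfloor$. This scheme is used only if $\alpha>0$.
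- *Scheme C* ($1<\kappa<7/6$). Take $L=1$, $D=0$, $\alpha=\frac14-\frac32(\kappa-1)-2\epsilon$ and $q=\lfloor n^\alpha/2\rfloor$. Here $\epsilon$ is small enough that $\alpha>0$.

**Encoding:** A message is a member $\mathbf u$ of the chosen class. The sender transmits the codeword with spectrum $C_{\mathbf u}$.

**Decoding:** Symbols without a tilde refer to the queried message, and symbols with a tilde to the sent message. Put $\theta_k=\omega_k+d_{0,k}$, so that the queried nulls are $\zeta_k=\theta_k+v_k$. The noiseless output is $\mathbf f=\mathbf h*\tilde{\mathbf c}$, with spectrum $F=H\tilde C$.

For a symmetric set $\mathsf E\subset[-\pi,\pi]$ let
$$T_{\mathsf E}=\frac1{2\pi}\int_{\mathsf E}\big(|Y(\omega)|^2-\bar n\sigma^2\big)\,d\omega .$$
Up to an additive constant, this is a quadratic form in $\mathbf Y$. Its matrix satisfies $0\preceq\mathbf M\preceq\mathbf I$ and has trace $\bar n|\mathsf E|/2\pi$. Its variance is $2\sigma^4\operatorname{tr}\mathbf M^2+4\sigma^2\|\mathbf M\mathbf f\|^2$. Hence
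$$\mathbb ET_{\mathsf E}=\frac1{2\pi}\int_{\mathsf E}|F|^2d\omega,\qquad \operatorname{Var}T_{\mathsf E}=O\big(\bar n|\mathsf E|+\mathbb ET_{\mathsf E}\big).\tag{5}$$
The coarse statistic $T_0$ is $T_{\mathsf E}$ with $\mathsf E=\bigcup_k\pm[\theta_k-\rho,\theta_k+\rho]$.

For the fine statistics, define linear maps into $\mathbb C^2=\mathbb R^4$ by
$$\Lambda_k\mathbf y=\big(\bar n^{-1/2}Y(\zeta_k),\ \bar n^{-3/2}\dot Y(\zeta_k)\big).$$

**Lemma 2 (Unbiased Polynomial Statistics).** Let $p_1,\dots,p_m$ be real polynomials on $\mathbb R^4$ of bounded degree, with coefficients of modulus at most $B$. There is a function $T$ of $\mathbf Y=\mathbf f+\mathbf Z$, not depending on $\mathbf f$, such that $\mathbb ET=\sum_kp_k(\Lambda_k\mathbf f)$. If $\max_k\|\Lambda_k\mathbf f\|\lessapprox1$, then $\operatorname{Var}T\lessapprox nB^2$.

*Proof.* See Appendix B. ∎

Put $g_k=\beta_k^2/\bar n^3\approx g$ and $w_0=(a^2+b^2)/2$. In Scheme B define
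$$p(w)=\frac1{w_0}\sum_{d=0}^D\Big(1-\frac w{w_0}\Big)^d,\qquad \Psi_k(\mu,\nu)=\frac{\mu\bar\nu}{g_k}\,p\Big(\frac{|\nu|^2}{g_k}\Big).$$
The polynomial $p$ compensates for the unknown gain, because $|wp(w)-1|\le\tau$ on $[a^2,b^2]$. For $1\le l\le L$, let $T_l$ be given by Lemma 2 with $p_k=\operatorname{Re}(\overline{t_{l,k}}\,\Psi_k)/\Delta_l$. In Scheme C, let $T_1$ be given by Lemma 2 with $p_k(\mu,\nu)=|\mu|^2/g_k$. Since $|t_{l,k}|\le2q\Delta_l$ and $g\le1$, both schemes have $B\lessapprox g^{-D-1}$.

The decoder accepts if
$$T_0\le\delta_0:=n^{4+\epsilon}\rho^3\qquad\text{and}\qquad T_l\le\delta_1:=n^{1/2+\epsilon}g^{-D-1}\quad(1\le l\le L).$$
The coarse test is omitted if $|\mathsf A_0|=1$. Otherwise $\rho\le r_0$, so (3) applies on its windows. Since $n^7\rho^5\ge\bar n$ and $\bar n\rho\ge1$,
$$\delta_0^2\ge n^{2\epsilon}\,\bar nn\rho,\qquad\delta_0\to\infty.\tag{6}$$

We next compute $(\mu_k,\nu_k)=\Lambda_k\mathbf f$ when $\tilde{\mathbf d}_0=\mathbf d_0$. Put $w_k=|H(\theta_k)|^2\in[a^2,b^2]$ for $1\le k\le m$. On the disc $|\omega-\theta_k|\le4r$, (1) gives $H(\omega)=(1+o(1))H(\theta_k)$. By (3), on this disc
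$$F(\omega)=(\omega-\tilde\zeta_k)\Phi_k(\omega),\qquad|\Phi_k|^2=(1+o(1))\beta_k^2w_k,$$
with $\Phi_k$ analytic. The harmonic function $\ln|\Phi_k|$ has oscillation $o(1)$, so the interior gradient estimate gives $|\dot\Phi_k/\Phi_k|=o(1/r)$ at $\zeta_k$. Therefore $\dot F(\zeta_k)=(1+o(1))\Phi_k(\zeta_k)$, and
$$\mu_k=(1+o(1))\,\bar n(v_k-\tilde v_k)\,\nu_k,\qquad|\nu_k|^2=(1+o(1))\,g_kw_k.\tag{7}$$
In particular $\|\Lambda_k\mathbf f\|\lessapprox1$. Lemma 2 then gives
$$\operatorname{Var}T_l\lessapprox n^{-2\epsilon}\delta_1^2\qquad(1\le l\le L)\quad\text{whenever }\tilde{\mathbf d}_0=\mathbf d_0.\tag{8}$$

**Type I:** Suppose $\tilde{\mathbf u}=\mathbf u$. On the $k$-th window $|\omega-\zeta_k|\le2\rho$, so (3) gives $\mathbb ET_0\lessapprox n^4\rho^3=n^{-\epsilon}\delta_0$. By (5), (6) and Chebyshev's inequality, the coarse test rejects with probability $o(1)$.

Every $\mu_k$ is exactly zero, so $\mathbb ET_l=0$ for $l\ge1$. By (8), the $O(\log n)$ fine tests together reject with probability $o(1)$.

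**Type II:** Suppose first that $\tilde{\mathbf d}_0\ne\mathbf d_0$. By P1, on more than $\epsilon m$ windows we have $|\omega-\tilde\zeta_k|\ge(n^\epsilon-2)\rho$. Since $|H|\ge a$, (3) gives $n^\epsilon\delta_0\lessapprox\mathbb ET_0$. By (5) and (6), the coarse test accepts with probability $o(1)$.

Otherwise, let $l\ge1$ be the first layer with $\tilde{\mathbf d}_l\ne\mathbf d_l$. In Scheme C, P1 and (7) give
$$\mathbb ET_1\ge(1-o(1))\,a^2\epsilon m(\bar n\Delta_1)^2=\Omega(n^{1-2\epsilon-2\alpha})=\Omega(n^\epsilon\delta_1).$$

In Scheme B, put $\mathbf e=\mathbf v-\tilde{\mathbf v}=\mathbf t_l-\tilde{\mathbf t}_l$. The layers after $l$ contribute an amount in $[0,\Delta_l/2]$ to each real and each imaginary part. Thus P1 and P2 give
$$\|\mathbf e\|\ge\tfrac12\Delta_l\sqrt{\epsilon m},\qquad\|\mathbf t_l\|\le4q\epsilon^{-1/2}\|\mathbf e\|,\qquad\operatorname{Re}\langle\mathbf t_l,\mathbf e\rangle=\tfrac12\|\mathbf e\|^2 .$$
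By (7), for large $n$ we have $\Psi_k(\mu_k,\nu_k)=(1+\vartheta_k)\bar n(v_k-\tilde v_k)$ with $|\vartheta_k|\le2\tau$. Hence
$$\mathbb ET_l\ge\frac{\bar n}{\Delta_l}\Big(\frac{\|\mathbf e\|^2}2-2\tau\|\mathbf t_l\|\|\mathbf e\|\Big)\ge\frac{\bar n\|\mathbf e\|^2}{4\Delta_l}\ge\frac{\epsilon m\bar n\Delta_L}{16}=\Omega(n^{1-\epsilon-\alpha})=\Omega(n^\epsilon\delta_1).$$
In both schemes, (8) shows that the $l$-th test accepts with probability $o(1)$.

All error bounds are uniform over $\mathsf H_K$, so it remains to evaluate (4). As $\epsilon\to0$, Scheme A gives the rate $(2-\kappa)/10$ for $7/6\le\kappa<2$, and Scheme C gives $5/4-\kappa$. Scheme B gives
$$\mathbb C_{\rm I}(\kappa)\ge\Gamma(\kappa)-3D(\bar\kappa-1)-6\epsilon\qquad(\kappa<7/6).\tag{9}$$
If its parameter $\alpha$ is not positive, (9) follows from Scheme A instead.

For fixed $\epsilon$, the integer $D$ depends only on $b/a$, and $D=0$ when $b/a$ is close to one. The middle term of (9) therefore vanishes for $\kappa\le1$ and for $b/a$ close to one, and it tends to zero as $\kappa\downarrow1$. Letting $\epsilon\to0$ afterwards proves all lower bounds in Theorem 1.

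### C. Upper Bound (Converse Proof)

For $\kappa\le1$ we use the memoryless bound of [3]. The class $\mathsf H_K$ contains $(a,0,\dots,0)$. For this CIR, two output laws are within TV distance $a\|\mathbf c_i-\mathbf c_j\|/(2\sigma)$. Codewords are thus at least $2\sigma(1-e_1-e_2)/a$ apart, and they lie in a ball of radius $P\sqrt n$. Comparing volumes gives $\log M\le\frac12n\log n+O(n)$.

For $\kappa>1$, fix $\kappa'\in(1,\kappa)$ and put $J=\lceil n^{\kappa'}\rceil$. Call a smooth $2\pi$-periodic function $U:\mathbb R\to\mathbb C$ a *correction* if
$$U(-\omega)=\overline{U(\omega)},\qquad\sup|U-1|=o(1),\qquad\sup|U^{(d)}|=O_d(J^d)\quad(d\ge1).$$
For admissible $\mathbf c,\tilde{\mathbf c}$ and real frequencies, define
$$W(\omega)=\max_{|\omega'-\omega|\le2\pi/J}\big(|C(\omega')|+|\tilde C(\omega')|\big),\qquad \mathcal I=\frac1J\int_0^\pi|UC-\tilde C|^2\,W^2\,d\omega .\tag{10}$$

**Lemma 3 (Confusion by Random Phases).** If $\mathbf c,\tilde{\mathbf c}$ encode different messages of a code and $U$ is a correction, then $e_1+e_2\ge1-O(\sqrt{\mathcal I})-o(1)$.

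*Proof.* See Appendix C. ∎

**Lemma 4 (Description by Nulls).** Let $1<\kappa'<2$ and let $\epsilon>0$ be small. The admissible inputs can be given labels of at most
$$(\Gamma(\kappa')+\epsilon)\,n\log n+O(n)$$
bits, such that any two inputs with the same label have a correction with $\mathcal I=o(1)$.

*Proof.* See Appendix D. ∎

Take $\kappa'<\min\{\kappa,2\}$. Since $e_1+e_2<1$, the two lemmas show that different messages have different labels for large $n$. Hence $\log M\le(\Gamma(\kappa')+\epsilon)n\log n+O(n)$. Letting $\epsilon\to0$ and $\kappa'\uparrow\min\{\kappa,2\}$ completes the proof of Theorem 1.

## IV. Conclusions and Outlook

For an unknown CIR with gain between two positive constants, the admissible memory is governed by the exponents $1$, $2$ and $3$. The memoryless capacity is retained up to $K=n$, the rate is positive exactly for $\kappa<2$, and identification is possible for $\kappa<3$ and impossible for $\kappa>3$. The converses use only $\|\mathbf c\|^2\le nP^2$, so both theorems also hold under an average power constraint.

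We have not determined the capacity for fixed $b/a$ when $1<\kappa<7/6$. In that range the unknown gains $|H(\theta_k)|^2$ weight the fine tests, and compensating for them costs the term $3D(\kappa-1)$ in (9). It is open whether some such loss is necessary. The endpoint $\kappa=3$ is also left open.

## Appendix A: Proof of Lemma 1; Codewords with Prescribed Nulls

Let $\ell=\lceil n/\log n\rceil$, $m_0=\lfloor(n-\ell)/2\rfloor$ and $\omega_k=\pi(k-\frac12)/m_0$ for $1\le k\le m_0$. For $\mathbf u\in\mathsf A^{m_0}$ put $\zeta_k=\omega_k+u_k$ and
$$Q_{\mathbf u}(\omega)=\prod_{k=1}^{m_0}\big(e^{\mathrm i\omega}-e^{\mathrm i\zeta_k}\big)\big(e^{\mathrm i\omega}-e^{-\mathrm i\bar\zeta_k}\big).$$
This is the spectrum of a real vector, and $Q_{\mathbf 0}=1+e^{2\mathrm im_0\omega}$.

Let $|\operatorname{Im}\omega|\le1/n$. Let $\omega_*$ be the nearest point among the $\pm\omega_k$, and let $\zeta_*$ be the corresponding displaced zero. Displacing any other zero multiplies its factor by $1+O(r_0/|\omega\mp\omega_k|)$. These errors sum to $O(r_0n\log n)=o(1)$, so
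$$Q_{\mathbf u}(\omega)=(1+o(1))\,\frac{Q_{\mathbf 0}(\omega)}{e^{\mathrm i\omega}-e^{\mathrm i\omega_*}}\,\big(e^{\mathrm i\omega}-e^{\mathrm i\zeta_*}\big).$$
The quotient is $O(n)$ and the last factor is $O(1/n)$. Thus $\sup_{\mathbb R}|Q_{\mathbf u}|=O(1)$. For $|\omega-\omega_k|\le3r_0$, the same formula gives $|Q_{\mathbf u}(\omega)|=(1+o(1))\,2m_0|\omega-\zeta_k|$.

To spread the energy in time, let $G$ be the spectrum of $\ell$ independent standard Gaussian variables. Each of the following holds with probability $1-o(1)$.

1. For at least half of all $\mathbf u$, every coefficient of $GQ_{\mathbf u}$ has modulus at most $\log n$. Each coefficient is Gaussian with variance $O(1)$ by Parseval's identity, so a union bound and Markov's inequality apply.
2. $\sup_{\mathbb R}|G|\le\sqrt\ell\log n$. This follows from a union bound over $100\ell$ equally spaced frequencies, together with (1).
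3. $|G(\omega_k)|\ge\sqrt\ell/\log n$ for all but $o(n)$ indices. The real or the imaginary part of $G(\omega_k)$ has variance at least $\ell/2$, so each index fails with probability $O(1/\log n)$.

Fix such a $G$ and put $C_{\mathbf u}=PGQ_{\mathbf u}/\log n$. It has $2m_0+\ell\le n$ coefficients and is admissible for the vectors in item 1. Retain the $m$ indices in item 3. By averaging, the other coordinates of $\mathbf u$ can be frozen so that at least half of the remaining choices are admissible.

At a retained index, (1) and item 2 give $G(\omega)=(1+o(1))G(\omega_k)$ for $|\omega-\omega_k|\le3r_0$. Hence (3) holds with $\beta_k=2m_0P|G(\omega_k)|/\log n\approx n^{3/2}$. ∎

## Appendix B: Proof of Lemma 2; Unbiased Polynomial Statistics

By (2), the map $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ has operator norm $O(1)$. In particular, the covariance $\Sigma_k$ of $\Lambda_k\mathbf Z$ is bounded. Let $\mathcal L_k=\frac12\sum_{s,t}(\Sigma_k)_{st}\partial_s\partial_t$. Every polynomial $p$ on $\mathbb R^4$ satisfies $\mathbb Ep(x+\Lambda_k\mathbf Z)=(e^{\mathcal L_k}p)(x)$, where the exponential series terminates. Put
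$$\hat p_k=e^{-\mathcal L_k}p_k,\qquad T=\sum_k\hat p_k(\Lambda_k\mathbf Y).$$
Then $T$ has the required mean, and $\hat p_k$ has bounded degree and coefficients $O(B)$. The Gaussian Poincaré inequality [15, Thm. 3.20] states that $\operatorname{Var}T\le\sigma^2\mathbb E\|\nabla T\|^2$ for continuously differentiable $T$. It yields
$$\operatorname{Var}T\le\sigma^2\|\Lambda\|^2\sum_k\mathbb E\|(\nabla\hat p_k)(\Lambda_k\mathbf Y)\|^2\lessapprox nB^2,$$
because every fixed moment of $\|\Lambda_k\mathbf Y\|$ is $\lessapprox1$. ∎

## Appendix C: Proof of Lemma 3; Confusion by Random Phases

By scaling, assume $\sigma=1$.

**Step 1: Two-point mixtures.** Let $\mathbf s=\mathbf s(t)$ be an affine path with velocity $\mathbf w$. The law $\frac12\mathcal N(\mathbf s,\mathbf I)+\frac12\mathcal N(-\mathbf s,\mathbf I)$ has density $e^{-\|\mathbf s\|^2/2}\cosh\langle\mathbf s,\mathbf y\rangle$ relative to $\mathcal N(0,\mathbf I)$. Its Fisher information in $t$ is therefore
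$$\operatorname{Var}\big(\langle\mathbf w,\mathbf Y\rangle\tanh\langle\mathbf s,\mathbf Y\rangle\big)\le10\,\|\mathbf s\|^2\|\mathbf w\|^2.\tag{11}$$
For $\|\mathbf s\|\le1$, the inequality follows from $|\tanh x|\le|x|$, Cauchy–Schwarz, and $\mathbb E\langle\mathbf e,\mathbf Y\rangle^4\le10$ for unit vectors $\mathbf e$. For $\|\mathbf s\|\ge1$, revealing the sign bounds the information by $\|\mathbf w\|^2$.

Fisher information adds over independent observations. Also, by Cauchy–Schwarz, the endpoints of a smooth path of densities with information $I(t)$, $0\le t\le1$, are within TV distance $\frac12\int_0^1\sqrt{I(t)}\,dt$.

**Step 2: A random all-pass filter.** Fix a smooth function $\psi$ of modulus one that equals $-1$ on $[-\frac12,\frac12]$ and $1$ outside $[-\frac34,\frac34]$. For $0\le j\le J$ put $\psi_j(\omega)=\psi(J\omega/\pi-j)$. Let $\mathsf I_j$ and $\mathsf I_j^*$ be the subsets of $[0,\pi]$ on which $|J\omega/\pi-j|$ is at most $\frac12$ and at most $1$, respectively. With independent fair bits $\xi_j$, define
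$$\Xi=\prod_{j=0}^J\psi_j^{\xi_j}\ \text{ on }[0,\pi],\qquad\Xi(-\omega)=\overline{\Xi(\omega)}.$$
Near $0$ and near $\pi$ this function is a real constant. It is thus smooth and periodic, with $|\Xi|=1$ and $\Xi^{(d)}=O_d(J^d)$.

Put $\gamma=(a+b)/2$, $A=\gamma UC$ and $B=\gamma\tilde C$. Consider the real square-summable sequences with spectra $\Xi A$ and $\Xi B$, observed in white noise on all of $\mathbb Z$. Only finitely many signals occur, so a finite-dimensional projection is a sufficient statistic. We claim that the two laws, averaged over $\Xi$, are within TV distance $O(\sqrt{\mathcal I})$.

Change $A$ linearly into $B$, first on the intervals $\mathsf I_j$ with $j$ even and then on those with $j$ odd. Write $A_t$ for the first of these paths. Condition on the odd bits, and let $\Xi_{\rm o}$ be the product of the odd factors. The even intervals $\mathsf I_j^*$ tile $[0,\pi]$, and the observations in these frequency bands are conditionally independent. In band $j$, the signal is
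$$\tfrac12\Xi_{\rm o}(1+\psi_j)A_t\ \pm\ \tfrac12\Xi_{\rm o}(1-\psi_j)A_t$$
with a fair sign. The first term does not depend on $t$, because $1+\psi_j=0$ on $\mathsf I_j$. The second has velocity $\Xi_{\rm o}(B-A)\mathbf 1_{\mathsf I_j}$, and its squared norm is $O(J^{-1}W(\omega)^2)$ for every $\omega\in\mathsf I_j$. By (11), the total Fisher information is $O(\mathcal I)$.

Averaging over the odd bits cannot increase the resulting TV bound. The second path is treated in the same way with the parities exchanged. This proves the claim.

**Step 3: Truncation to $K$ taps.** The Fourier coefficients of $\gamma\Xi U$ and $\gamma\Xi$ are real, and the $t$-th is $O_d((J/|t|)^d)$. Discard those with $|t|>K_0:=\lfloor(K-1)/2\rfloor$. Since $\kappa'<\kappa$, the uniform error is $O_d(K(J/K)^d)\le n^{-3}$ for a large fixed $d$. After a delay by $K_0$, both filters have $K$ taps and gain $\gamma+o(1)$. They lie in $\mathsf H_K$ for large $n$, because $a<\gamma<b$.

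Truncation changes each noiseless output by $O(n^{-5/2})$ in norm. Shifting the observation and restricting it to $\bar n$ samples cannot increase TV. We thus have two priors on $\mathsf H_K$ under which the outputs for $\mathbf c$ and $\tilde{\mathbf c}$ are within TV distance $O(\sqrt{\mathcal I})+o(1)$. The decoding set of $\mathbf c$ has probability at least $1-e_1$ under the first law and at most $e_2$ under the second. ∎

## Appendix D: Proof of Lemma 4; Description by Nulls

In this appendix put
$$\rho=\max\Big\{\frac1J,\Big(\frac J{n^7}\Big)^{1/5}\Big\},\qquad\eta=n^{-\epsilon}\Big(\frac J{n^7\rho^5}\Big)^{1/2},\qquad\lambda=\frac{\log^2n}n .$$
Since $1<\kappa'<2$, we have $\rho=o(1/n)$ and $n^{-1/2-\epsilon}\le\eta\le n^{-\epsilon}$. Checking the two cases in the maximum gives
$$\frac1{n\eta^2\rho}=\frac{n^{6+2\epsilon}\rho^4}J=\Theta\big(n^{2\Gamma(\kappa')+2\epsilon}\big).\tag{12}$$
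Every admissible input satisfies $|C(\omega)|\le Pn\,e^{n|\operatorname{Im}\omega|}$. All inputs with $\|\mathbf c\|_1\le n^{-3}$ receive one common label, and $U=1$ works for them. We exclude them from now on.

We use the following quantization. An analytic function bounded by $n^{O(1)}$ on a disc can be described to within $n^{-3}$, on the concentric disc of half the radius, by $O(\log^2n)$ bits. It suffices to round its first $O(\log n)$ rescaled Taylor coefficients.

**Step 1: The label.** Call a zero $\zeta$ of $C$ *near* if $|\operatorname{Im}\zeta|\le\lambda$. List the near zeros, with multiplicity, as $\zeta_k$. The label has three parts.

*(i) The remaining zeros.* View $C$ as a polynomial in $z=e^{\mathrm i\omega}$ with roots $z_s$, and let $N_0$ count the roots with $|z_s|<e^{-\lambda}$. For some $\gamma>0$,
$$C(\omega)=\pm e^{\mathrm iN_0\omega}\,e^{\varphi(\omega)}\prod_k\big(e^{\mathrm i\omega}-e^{\mathrm i\zeta_k}\big),\tag{13}$$
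$$\varphi=\ln\gamma+\sum_{|z_s|<e^{-\lambda}}\ln\Big(1-\frac{z_s}z\Big)+\sum_{|z_s|>e^{\lambda}}\ln\Big(1-\frac z{z_s}\Big).$$
The Mahler measure of the polynomial is the modulus of its leading coefficient times $\prod_s\max\{1,|z_s|\}$. It is within a factor $e^{n\lambda}$ of $\gamma$. By Vieta's and Jensen's formulas, it lies between $2^{-n}\|\mathbf c\|_1$ and $\|\mathbf c\|_1$. Hence $\ln\gamma=O(n)$, and $\varphi=O(n\log n)$ on $|\operatorname{Im}\omega|\le\lambda/2$.

Record the sign, $N_0$, and $\varphi$ to within $n^{-3}$ on $|\operatorname{Im}\omega|\le\lambda/8$. This takes $O(1/\lambda)$ discs, hence $O(n)$ bits.

*(ii) Steep parts of the spectrum.* For $0\le j<n$, let $\mathsf O_j$ be the disc of radius $10/n$ about $2\pi j/n$. Call it *steep* if $\sup_{\mathsf O_j}|\dot C|>n^{3/2}\log n$. By (2), there are $O(n/\log^2n)$ steep discs. Record which discs are steep, and record $C$ to within $n^{-3}$ on each of them. This takes $O(n)$ bits.

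*(iii) The near zeros.* Partition the region $0\le\operatorname{Re}\omega\le\pi$, $|\operatorname{Im}\omega|\le\lambda$ into cells, so that the cell containing $\omega$ has diameter at most $\eta\max\{\rho,|\operatorname{Im}\omega|\}$. Use square grids on the band $|\operatorname{Im}\omega|\le\rho$ and on the dyadic bands beyond it. This requires $S=O(1/(\eta^2\rho))$ cells.

The zeros are symmetric under $\zeta\mapsto-\bar\zeta$, so at most $n/2$ of them satisfy $0<\operatorname{Re}\zeta<\pi$. Record how many of these lie in each cell. By (12), the number of bits is at most
$$\log\binom{S+\lfloor n/2\rfloor}{\lfloor n/2\rfloor}+1\le(\Gamma(\kappa')+\epsilon)\,n\log n+O(n).$$
Record separately the cell counts of near zeros on the lines $\operatorname{Re}\zeta\in\{0,\pi\}$. Only $O(\eta^{-1}\log n)=O(n)$ cells meet these lines, so this takes $O(n)$ bits.

The label has the stated length. Now let $\mathbf c$ and $\tilde{\mathbf c}$ share a label. By (iii), their near zeros can be paired so that
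$$|\zeta_k-\tilde\zeta_k|\le\eta\max\{\rho,|\operatorname{Im}\zeta_k|\}\le\eta\lambda.\tag{14}$$

**Step 2: The ratio of the spectra.** Call a real frequency $\omega_0$ *active* if $\max\{|C(\omega_0)|,|\tilde C(\omega_0)|\}\ge n^{-3}$. By Jensen's formula, the spectrum attaining this maximum has $O(nt+\log n)$ zeros within distance $t$ of $\omega_0$. Together with (14), this gives
$$\#\{k:|\zeta_k-\omega_0|\le t\}=O(nt)\qquad(t\ge\lambda).\tag{15}$$

Suppose that $\omega_0$ is active, that $\omega\in\mathbb C$ satisfies $|\omega-\omega_0|\le2\rho$, and that $|\omega-\zeta_k|\ge\rho/\log^3n$ for all $k$. We claim that
$$|\tilde C(\omega)/C(\omega)-1|\lessapprox\eta.\tag{16}$$
By (13) and part (i), the ratio equals $(1+O(n^{-3}))\prod_k(1+x_k)$, where $x_k=O(|\zeta_k-\tilde\zeta_k|/|\omega-\zeta_k|)$.

There are $O(\log^2n)$ zeros within $\lambda$ of $\omega_0$. Each has $|x_k|\lessapprox\eta$, by (14) and the inequality $\max\{\rho,|\operatorname{Im}\zeta_k|\}\le|\omega-\zeta_k|+2\rho$. Every other near zero has $x_k=O(\eta\lambda/|\omega_0-\zeta_k|)$. Summing over dyadic distances with (15), these contribute $O(\eta\lambda n\log n)$. Thus $\sum_k|x_k|\lessapprox\eta$. Since $n^{-3}\le\eta\le n^{-\epsilon}$, (16) follows.

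**Step 3: The correction.** Let $\mathsf G$ be the set of active frequencies at distance at least $4\rho$ from every $\zeta_k$. It is closed and symmetric. By mollifying an indicator function, choose a smooth even periodic $\chi$ with values in $[0,1]$ that equals $1$ on $\mathsf G$, is supported within distance $\rho$ of $\mathsf G$, and satisfies $\chi^{(d)}=O_d(\rho^{-d})$. Put
$$U=1+\chi\cdot(\tilde C/C-1),$$
with $U=1$ off the support of $\chi$. Estimate (16) holds on the complex disc of radius $2\rho$ about each point of $\mathsf G$. Cauchy's estimates and $\rho\ge1/J$ then show that $U$ is a correction. Moreover,
$$UC-\tilde C=(1-\chi)(C-\tilde C).$$

**Step 4: The integral.** The set $\mathsf G$ contributes nothing to $\mathcal I$. At inactive frequencies and in steep discs, $|C-\tilde C|\le2n^{-3}$ and $W=O(n)$, so their contribution is $o(1)$.

Every remaining frequency $\omega_0$ is active, lies in no steep disc, and is within $4\rho$ of some $\zeta_k$. These frequencies have total measure $O(n\rho)$. The complex disc of radius $8\rho$ about such an $\omega_0$ lies in one of the $\mathsf O_j$, which is steep for neither input. By (14), it contains a zero of $C$ and a zero of $\tilde C$. Hence $|C|,|\tilde C|\lessapprox\rho n^{3/2}$ on this disc. Since $2\pi/J<8\rho$, we get $W(\omega_0)\lessapprox\rho n^{3/2}$.

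By (15), some circle about $\omega_0$ with radius in $[\rho,2\rho]$ stays at distance at least $\rho/\log^3n$ from all $\zeta_k$. On this circle, (16) gives $|C-\tilde C|\lessapprox\eta\rho n^{3/2}$. The maximum principle gives the same bound at $\omega_0$. The remaining frequencies therefore contribute
$$\lessapprox\ \frac1J\cdot n\rho\cdot\eta^2\rho^2n^3\cdot\rho^2n^3=\frac{\eta^2n^7\rho^5}J=n^{-2\epsilon}.$$
Thus $\mathcal I=o(1)$. ∎

## Appendix E: Proof of Theorem 2; Memory Beyond $n^2$

**Achievability.** Let $2\le\kappa<3$ and $0<\epsilon<3-\kappa$. Put $m=\lfloor n^{3-\kappa-\epsilon}\rfloor\le n^{1-\epsilon}$ and $\omega_k=\pi(k-\frac12)/m$. The Gilbert–Varshamov bound, followed by restriction to one weight, gives $2^{\Omega(m)}$ sets $\mathsf T\subset\{1,\dots,m\}$ with $|\tilde{\mathsf T}\setminus\mathsf T|\ge m/10$ for distinct members. Encode $\mathsf T$ by
$$c_t=\gamma\sum_{k\in\mathsf T}\pm\cos(\omega_kt),\qquad\gamma=\frac P{\sqrt m\log n},$$
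with one sign for each $k$. By Hoeffding's inequality, some choice of signs is admissible.

We use the standard bounds on the Dirichlet kernel. On the window $|\omega-\omega_k|\le1/n$, the exponential centered at $\omega_k$ contributes at least $0.4\gamma n$ in modulus if $k\in\mathsf T$. All other exponentials together contribute $O(\gamma m\log n)=o(\gamma n)$.

To test $\mathsf T$, use $T_{\mathsf E}$, where $\mathsf E$ is the union of the windows with $k\notin\mathsf T$ and their negatives. Its mean is $o(n/\log^2n)$ if $\mathsf T$ was sent, and $\Omega(n/\log^2n)$ otherwise. By (5), its variance is $O(n^{2-\epsilon}+\mathbb ET_{\mathsf E})$. With a small constant multiple of $n/\log^2n$ as threshold, both errors vanish by Chebyshev's inequality. Hence $\log M^*(n)=\Omega(n^{3-\kappa-\epsilon})$.

**Converse.** Let $\kappa\ge2$ and $\kappa'=\kappa-\epsilon$. Call the disc $\mathsf O_j$ of Appendix D *loud* if $\sup_{\mathsf O_j}|C|^2>J/n^{1+\epsilon}$. By (2), there are $O(n^{3-\kappa+2\epsilon})$ loud discs. Label an input by the list of its loud discs and by its spectrum on them to within $n^{-3}$. This takes $O(\log^2n)$ bits per loud disc.

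For two inputs with the same label, take $U=1$ in (10). The loud discs contribute $o(1)$ to $\mathcal I$. Elsewhere $W^2\le4J/n^{1+\epsilon}$, and $\int_0^\pi|C-\tilde C|^2d\omega=O(n)$, so the contribution is $O(n^{-\epsilon})$. By Lemma 3, different messages have different labels for large $n$.

For $\kappa<3$ this gives $\log M^*(n)\lessapprox n^{3-\kappa+2\epsilon}$, and $\epsilon$ is arbitrary. For $\kappa>3$ and small $\epsilon$, no disc is loud when $n$ is large. There is then only one label, so $M^*(n)=1$. ∎

## References

[1] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[2] M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, "Deterministic identification over channels with power constraints," *IEEE Trans. Inf. Theory*, vol. 68, no. 1, 2022.

[3] I. Vorobyev, C. Deppe, and H. Boche, "Deterministic identification codes for fading channels," arXiv:2404.02723.

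[4] H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, "Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels," 2025.

[5] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap," arXiv:2604.11782.

[6] J. E. W. Huffmann and H. Boche, "Deterministic identification over additive Gaussian channels," arXiv:2608.27243.

[7] M. J. Salariseddigh and C. Deppe, "Identification for ISI Gaussian channels," arXiv:2603.14246.

[8] M. J. Salariseddigh and C. Deppe, "Identification for colored Gaussian channels," arXiv:2604.04674.

[9] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Rate-reliability tradeoff for deterministic identification over Gaussian channels," arXiv:2602.12182.

[10] Y. Li, X. Wang, H. Zhang, J. Wang, W. Tong, G. Yan, and Z. Ma, "Deterministic identification over channels without CSI," arXiv:2205.06523.

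[11] L. Farkas, "Blind decoding of linear Gaussian channels with ISI, capacity, error exponent, universality," arXiv:0801.0540.

[12] P. Walk, P. Jung, and B. Hassibi, "Noncoherent short-packet communication via modulation on conjugated zeros," arXiv:1805.07876.

[13] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[14] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
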